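# CUBIC CONVERGENCE OF NEWTON'S METHOD FOR SINGULAR SYSTEMS WITH CONSTANT RANK DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a $C^\infty$ map between Euclidean spaces whose derivative has constant rank. We ask when Newton's method with the Moore–Penrose inverse has local order higher than two for every consistent equation $F(x)=y$. We characterize these maps by a differential equation and show that the order is then at least three. An order higher than three, for all consistent equations, forces local termination in one step. The main result classifies the maps of order at least three that are defined on the whole space. Their singular values are constant, and the components of their solution sets are orbits of a group of screw motions. Curved orbits occur only for singular systems, and polynomial maps in the class are affine. A semilocal estimate and examples are included.

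*Key words and phrases.* Newton's method, singular system, constant rank, order of convergence, Liouville theorem, metric foliation.

## 1. INTRODUCTION

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces of dimensions $i$ and $j$, and let $\mathcal D\subseteq\mathcal X$ be open and connected. We consider the equation

$$F(x)=y,\tag{1.1}$$

where $F:\mathcal D\to\mathcal Y$ is $C^\infty$ and $F'$ has constant rank $r\ge1$. The system is *singular* if $r<\min\{i,j\}$. Newton's method for (1.1) is

$$x_{n+1}=N_y(x_n),\qquad N_y(x)=x-F'(x)^+(F(x)-y),\tag{1.2}$$

where $F'(x)^+$ is the Moore–Penrose inverse. Its convergence was studied by Dedieu and Kim [4], Xu and Li [15], and Argyros and Hilout [1]. It is locally quadratic when (1.1) is consistent; see also Zeng [16].

Our question comes from [1, Example 4.2], a rank one system for which linear convergence with ratio $0.49$ is certified. The iterates of that example actually converge cubically, but they lose this order when $y$ is moved within $F(\mathcal D)$. A high order at one particular root is easy to arrange [7]. For which systems does it hold at *every* consistent right-hand side? If $F'$ is invertible, only affine maps qualify. In general the answer depends on the condition

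$$F'(x)^+F''(x)(h,h)=0\qquad\text{for all }h\in(\operatorname{Ker}F'(x))^\perp.\tag{C}$$

We prove the following.

(a) The order exceeds two at every solution of every consistent equation if and only if (C) holds on $\mathcal D$. It is then at least three. If it exceeds three at all these solutions, the method terminates locally in one step (Theorem 3.2).

(b) If (C) holds where the rank is maximal, the rank cannot drop anywhere in $\mathcal D$ (Theorem 3.3).

(c) For $\mathcal D=\mathcal X$, the maps satisfying (C) have an explicit normal form (Theorem 3.4). Their solution sets can be curved exactly when $2\le r<\min\{i,j\}$.

(d) Under (C) and a Kantorovich-type condition, the steps obey a bound that involves no third derivative and is cubic when the limit is a zero (Theorem 4.3).

Condition (C) has been met in other contexts. For injective $F'$, its left side is the parameter-effects curvature of Bates and Watts [3], up to normalization. For $j=1$ it is the infinity-Laplace equation. In that case (b) and the corresponding Liouville theorem go back to Aronsson [2] in the plane and Evans [5] in all dimensions, with less smoothness; see also [17]. Our maximum principle argument extends the method of Evans to systems.

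Maps satisfying (C) are infinity-harmonic in the sense of Ou, Troutman and Wilhelm [12]. Neither (b) nor (c) holds in that larger class, which contains $(\cos x_1-\cos x_2,\ \sin x_1-\sin x_2)$; see [10].

The main work in (c) is to show that the solution sets are locally equidistant. For this we adapt Wilking's transversal Jacobi equation [14] to a nonlinear equation. We can then apply the known classification of metric foliations of Euclidean space [6], [8], [13].

Section 2 collects the tools, Section 3 proves (a)–(c), and Section 4 contains consequences, (d), and examples.

## 2. PRELIMINARY RESULTS

Write $U(x,R)$ for the open ball and $\nabla_h$ for the ordinary directional derivative. Put

$$V=\operatorname{Ker}F',\quad H=V^\perp,\quad \Pi=F'^+F',\quad P=F'F'^+,\quad G=F'^TF'.$$

Vectors in $V$ are *vertical* and vectors in $H$ are *horizontal*. Superscripts $V$ and $H$ denote components. At a given point, $e_1,\dots,e_r$ is an orthonormal basis of $H$ with $Ge_l=\lambda_le_l$. The positive singular values of $F'$ are $\sigma_l=\sqrt{\lambda_l}$.

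We use the standard formalism of submersions [9], [11]. For $h,k\in H$, $v\in V$ and a horizontal field $\tilde k$ extending $k$, set

$$A_hk=(\nabla_h\tilde k)^V,\quad S_kv=(\nabla_v\tilde k)^V,\quad B(h,k)=A_hk+A_kh,\quad \eta=\sum_lA_{e_l}e_l .$$

These do not depend on the extension. The operator $S_k$ is symmetric, since $V$ is tangent to the fibres of $F$. For a vertical field $\tilde v$ extending $v$,

$$\langle\nabla_h\tilde v,k\rangle=-\langle v,A_hk\rangle.\tag{2.1}$$

By the rank theorem, $F$ is locally a submersion onto an $r$-dimensional submanifold $M\subseteq\mathcal Y$. Give $M$ the induced metric and connection $\nabla^M$. A *basic* field is the lift $X=F'^+(\xi\circ F)$ of a tangent field $\xi$ of $M$. Its bracket with a vertical field is vertical. Hence, for basic $X,Y$,

$$\langle\nabla_vX,k\rangle=-\langle v,A_Xk\rangle,\qquad \nabla_v\langle X,Y\rangle=-\langle v,B(X,Y)\rangle,\qquad \nabla_v\langle GX,Y\rangle=0.\tag{2.2}$$

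Thus $B\equiv0$ means that the components of the fibres form a *metric foliation*, that is, they are locally equidistant.

In a basic frame $X_l$, the matrix of $G|_H$ is $(\langle X_l,X_n\rangle)^{-1}(\langle GX_l,X_n\rangle)$. So (2.2) gives, for integers $m\ge1$,

$$\nabla_v\log(\sigma_1\cdots\sigma_r)=\langle v,\eta\rangle,\qquad \nabla_v\operatorname{tr}G^m=2m\sum_l\lambda_l^m\langle v,A_{e_l}e_l\rangle.\tag{2.3}$$

Call a horizontal field $Y(t)$ along a horizontal curve $x(t)$ *parallel* if $\dot Y$ is vertical, so that $\dot Y=A_{\dot x}Y$.

**Lemma 2.1.** *Condition (C) holds on $\mathcal D$ if and only if $F'\nabla_XY=\nabla^M_\xi\zeta$ whenever $X,Y$ are the lifts of $\xi,\zeta$. In that case:*

(i) *A field $Y(t)$ is parallel if and only if $F'Y$ is parallel in $M$. Horizontal lifts of geodesics satisfy $\ddot x=A_{\dot x}\dot x$.*

(ii) *The $\lambda_l$ are constant along horizontal curves, and parallel transport preserves the eigenspaces of $G|_H$.*

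*Proof.* The equivalence and (i) follow from polarization and the identity

$$P\frac{d}{dt}(F'Y)=PF''(\dot x,Y)+F'\dot Y .$$

For parallel $Y,Z$, both $\langle Y,Z\rangle$ and $\langle GY,Z\rangle=\langle F'Y,F'Z\rangle$ are constant. This gives (ii). $\square$

Write $\Delta_H\phi=\operatorname{tr}(\Pi\phi'')$.

**Lemma 2.2.** *Let $w$ be a smooth function whose gradient $p$ is vertical. Put $\phi=\|p\|^2$ and $\alpha_{ln}=\langle p,A_{e_l}e_n\rangle$. Then*

$$\tfrac12\Delta_H\phi=\sum_{l,n}\alpha_{ln}^2+3\sum_l\|S_{e_l}p\|^2-\tfrac12\langle\nabla\phi,\eta\rangle-\langle\nabla_p\eta,p\rangle.\tag{2.4}$$

*Proof.* By (2.1) and the symmetry of $w''$ and $S_{e_l}$,

$$w''e_l=-\sum_n\alpha_{ln}e_n-S_{e_l}p.\tag{2.5}$$

In particular $\operatorname{tr}(\Pi w'')=-\langle p,\eta\rangle$. Differentiate this along $p$ and use $\frac12\phi''=(w'')^2+\nabla_pw''$. The result is

$$\tfrac12\Delta_H\phi=\operatorname{tr}(\Pi(w'')^2)-\operatorname{tr}((\nabla_p\Pi)w'')-\tfrac12\langle\nabla\phi,\eta\rangle-\langle\nabla_p\eta,p\rangle .$$

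By (2.5), the first trace is $\sum\alpha_{ln}^2+\sum\|S_{e_l}p\|^2$. The symmetric operator $\nabla_p\Pi$ maps $H$ into $V$ and $V$ into $H$, and it sends $e_l$ to $S_{e_l}p$. So the second trace is $2\sum\langle S_{e_l}p,w''e_l\rangle=-2\sum\|S_{e_l}p\|^2$. $\square$

**Lemma 2.3.** *Let $\phi\ge0$ be smooth near $\overline U(x_0,R)$. Suppose that at each point where $\phi>0$ there is an orthogonal projection $\Pi$ of rank $r$ with*

$$\operatorname{tr}(\Pi\phi'')\ge\frac{\phi^2}{r}-r\frac{\|\nabla\phi\|^2}{\phi}.\tag{2.6}$$

*Then $\phi(x_0)\le(7r/R)^2$.*

*Proof.* Assume $\phi(x_0)>0$ and put $\tau=R^2-\|x-x_0\|^2$. The function $\tau^2\phi$ attains a positive maximum inside the ball. At that point

$$\|\nabla\log\phi\|^2\le\frac{16R^2}{\tau^2},\qquad \operatorname{tr}(\Pi(\log\phi)'')\le-2\operatorname{tr}(\Pi(\log\tau)'')\le\frac{(4r+8)R^2}{\tau^2}.$$

By (2.6),

$$\frac\phi r\le\operatorname{tr}(\Pi(\log\phi)'')+(r+1)\|\nabla\log\phi\|^2\le\frac{(20r+24)R^2}{\tau^2}.$$

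Hence $R^4\phi(x_0)\le\max\tau^2\phi\le44r^2R^2$. $\square$

The next lemma will exclude a rotation of the singular vectors along the fibres.

**Lemma 2.4.** *Let $\mathcal J$ be a linear space of smooth curves $J:[0,\infty)\to\mathcal X$. Assume that each evaluation $J\mapsto J(t)$ is injective, with image $V_t$, and that*

$$\langle\dot J,\tilde J\rangle=\langle J,\dot{\tilde J}\rangle\qquad(J,\tilde J\in\mathcal J).\tag{2.7}$$

*Let finitely many constants $c_l>0$ and curves $b_l(t)\in V_t$ satisfy, for all $J\in\mathcal J$,*

$$\langle J,b_l\rangle\ \text{is constant},\qquad \ddot J=\sum_lc_l\langle J,b_l\rangle b_l .\tag{2.8}$$

*Suppose there are a constant $C$ and smooth unit vectors $Y_l(t)\perp V_t$ with $\dot Y_l\in V_t$ and $\|b_l\|\le C\|\dot Y_l\|$. Then all $b_l$ vanish.*

*Proof.* Suppose not. Then the quadratic form $\sum c_l\langle J,b_l\rangle^2$ on $\mathcal J$ has rank $m\ge1$. Choose a basis in which its matrix is $\operatorname{diag}(I_m,0)$. Let the first $m$ basis curves be the columns of $J_1$, and the others, if any, the columns of $J_0$. Then

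$$J_0^Tb_l=0,\qquad\ddot J_0=0,\qquad J_0^T\ddot J_1=0,\qquad J_1^T\ddot J_1=I_m.$$

Let $Q(t)$ be the orthogonal projection onto $(\operatorname{Im}J_0)^\perp$. It is a bounded rational function of $t$, so $\dot Q=O(t^{-2})$ as $t\to\infty$. Put

$$\Psi=QJ_1=J_1-J_0\Xi,\qquad\Gamma=\Psi^T\Psi .$$

Then $\operatorname{Im}\Psi=V_t\cap\operatorname{Im}Q$, the matrix $\Gamma$ is invertible, and $\ddot J_1=\Psi\Gamma^{-1}$.

*(a) Reduction.* This computation follows the idea of [14]. Set $Z=\dot J_1-\dot J_0\Xi$. By (2.7) and $J_0^T\Psi=0$, we have $J_0^TZ=\dot J_0^T\Psi=-J_0^T\dot\Psi$. Therefore

$$(I-Q)Z=-(I-Q)\dot\Psi=-\dot Q\Psi,\qquad J_0\dot\Xi=Z-\dot\Psi=-2\dot Q\Psi .$$

Using $Q\dot\Psi=QZ$, $Q\dot Q=\dot Q(I-Q)$ and $Q\dot J_0=-\dot QJ_0$, we obtain

$$Q\frac d{dt}(Q\dot\Psi)=\dot Q(I-Q)Z+\ddot J_1+\dot QJ_0\dot\Xi=\Psi\Gamma^{-1}-3\dot Q^2\Psi .$$

Let the columns of $\Theta(t)$ be an orthonormal frame of $\operatorname{Im}Q$ with $Q\dot\Theta=0$. Then $\psi=\Theta^T\Psi$ satisfies

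$$\ddot\psi=\psi\Gamma^{-1}-\mathcal R\psi,\qquad\Gamma=\psi^T\psi,\qquad\mathcal R=3\Theta^T\dot Q^2\Theta=O(t^{-4}).\tag{2.9}$$

*(b) Growth.* With Frobenius norms, (2.9) gives

$$\frac d{dt}\big(\|\dot\psi\|^2-\log\det\Gamma\big)=-2\operatorname{tr}(\dot\psi^T\mathcal R\psi).$$

Fix $t_0\ge1$ with $\int_{t_0}^\infty s\|\mathcal R\|\,ds\le\frac14$. Let $\nu(t)$ be the larger of $\|\psi(t_0)\|/t_0$ and $\max_{[t_0,t]}\|\dot\psi\|$. For $t_0\le s\le t$ we have $\|\psi(s)\|\le s\nu(t)$, and so

$$\|\dot\psi(s)\|^2\le \text{const}+2m\log(t\nu(t))+\tfrac12\nu(t)^2 .$$

It follows that $\nu^2=O(\log t)$ and $\|\psi\|^2=O(t^2\log t)$. Hence, for large $t$,

$$\ddot\Gamma=2\dot\psi^T\dot\psi+2I-2\psi^T\mathcal R\psi\ge I,$$

and so $\|\Gamma^{-1}\|=O(t^{-2})$. Also $\Omega=\dot\psi\psi^T-\psi\dot\psi^T$ is bounded, because

$$\dot\Omega=\psi\psi^T\mathcal R-\mathcal R\psi\psi^T=O(t^{-2}\log t).$$

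*(c) Contradiction.* Let $Y=Y_l$. Differentiating $QY=Y$ gives $(I-Q)\dot Y=\dot QY=O(t^{-2})$. From $\Psi^TY=0$ we get

$$\Theta\Omega\Theta^TY=-\Psi\dot\Psi^TY=\Psi\Psi^TQ\dot Y .$$

Since $Q\dot Y\in\operatorname{Im}\Psi$, this implies $\|Q\dot Y\|\le\|\Gamma^{-1}\|\,\|\Omega\|=O(t^{-2})$. Thus $\dot Y_l$, and with it $b_l$, is $O(t^{-2})$. The constant vectors $J_1^Tb_l=\Psi^Tb_l$ therefore tend to zero, so they vanish. This contradicts $m\ge1$. $\square$

The last tool is the theorem of Gromoll and Walschap [8], whose proof was completed by Sperança and Weil [13]. Its extension from submersions to foliations uses [6].

**Lemma 2.5** ([6], [8], [13]). *Let $\mathcal X$ carry a smooth metric foliation of codimension $r$. After a rigid motion, $\mathcal X=\mathbb R^r\times\mathbb R^{i-r}$ and the leaves are the fibres of*

$$\pi(u,v)=\exp\Big(-\sum_lv_lT_l\Big)u,\tag{2.10}$$

*where $T_1,\dots,T_{i-r}$ are commuting skew-symmetric $r\times r$ matrices.*

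## 3. CUBIC CONVERGENCE OF NEWTON'S METHOD

**Definition 3.1.** For $z\in\mathcal D$ and $x$ near $z$, let

$$\rho_z(x)=\|F(x)-F(z)\|,\qquad\hat\rho_z(x)=\rho_z\big(N_{F(z)}(x)\big)$$

be the residuals before and after one step. We call $F$ *Newton-cubic* if, for every $z\in\mathcal D$, $\hat\rho_z=O(\rho_z^3)$ as $x\to z$. We call it *Newton-exact* if, for every $z\in\mathcal D$, $\hat\rho_z=0$ near $z$.

Near $z$, the residual $\rho_z$ is comparable to the distance from the solution set. So this is the usual notion of order for nonisolated solutions.

**Theorem 3.2.** *Let $F$ be $C^\infty$ with constant rank. Then $\hat\rho_z=O(\rho_z^2)$ for every $z$. Moreover:*

(a) *The following are equivalent: $\hat\rho_z=o(\rho_z^2)$ for every $z$; condition (C) holds on $\mathcal D$; $F$ is Newton-cubic.*

(b) *The following are equivalent: $\hat\rho_z=o(\rho_z^3)$ for every $z$; $F''(h,h)=0$ and $A_hh=0$ for all horizontal $h$ at all points; $F$ is Newton-exact.*

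*Proof.* Put $y=F(z)$ and $h=N_y(x)-x\in H_x$. For $x'$ near $z$, the vector $F(x')-y$ is a short chord of $M$, hence nearly tangent to $M$ at $y$. Therefore

$$\|F'(x)^+(F(x')-y)\|\asymp\|F(x')-y\|$$

for $x,x'$ near $z$, where $\asymp$ means comparability up to constant factors. Taking $x'=x$ and $x'=x+h$ gives

$$\rho_z\asymp\|h\|,\qquad\hat\rho_z\asymp\big\|F'(x)^+\big(F(x+h)-F(x)-F'(x)h\big)\big\|.\tag{3.1}$$

The last vector equals

$$\tfrac12F'(x)^+F''(x)(h,h)+\tfrac16F'(x)^+F'''(x)(h,h,h)+O(\|h\|^4).\tag{3.2}$$

This proves the quadratic bound.

(a) If (C) holds on $\mathcal D$, then (3.2) is $O(\|h\|^3)$. Conversely, for $k\in H_z$ and $x=z-tk$ we have $h=tk+O(t^2)$. So $\hat\rho_z=o(\rho_z^2)$ implies (C) at the point $z$.

(b) Assume $\hat\rho_z=o(\rho_z^3)$ for every $z$. Then (C) holds, and the same choice of $x$ gives $F'^+F'''(h,h,h)=0$ for every horizontal $h$.

Fix a point and horizontal vectors $h,k$ there. The field $X=\Pi h$ satisfies $\nabla_hX=A_hh$ at that point. Differentiating $\langle F'k,F''(X,X)\rangle=0$ along $h$ gives

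$$\langle F''(h,k),F''(h,h)\rangle+\langle F'k,F'''(h,h,h)\rangle+2\langle F'k,F''(h,A_hh)\rangle=0 .$$

The middle term is zero. For vertical $v$ we have $F''(h,v)=-F'\nabla_h\tilde v$, so (2.1) gives $\langle F'k,F''(h,v)\rangle=\langle v,A_h(Gk)\rangle$. Hence

$$\langle F''(h,k),F''(h,h)\rangle+2\langle A_hh,A_h(Gk)\rangle=0.\tag{3.3}$$

The choice $h=k=e_l$ shows that $F''(e_l,e_l)=0$ and $A_{e_l}e_l=0$. For $l\ne n$, the choice $h=e_l+e_n$, $k=e_l/\lambda_l+e_n/\lambda_n$ now gives

$$(\lambda_l^{-1}+\lambda_n^{-1})\|F''(e_l,e_n)\|^2+\|B(e_l,e_n)\|^2=0 .$$

Thus $F''$ and $B$ vanish on $H\times H$.

Suppose, finally, that they vanish. By Lemma 2.1(i), horizontal lifts of geodesics are straight. So a segment in $\mathcal D$ that starts horizontally stays horizontal, and $F$ is affine on it. By (3.1), $F$ is Newton-exact. The remaining implication is trivial. $\square$

In [1], constancy of the rank is deduced on a small ball from a center-Lipschitz condition. Under (C), neither the Lipschitz condition nor the restriction to a ball is needed. In the next theorem only, constant rank is not assumed.

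**Theorem 3.3.** *Let $F$ be $C^\infty$ on the connected open set $\mathcal D$, and let $r\ge1$ be the maximal rank of $F'$. Suppose (C) holds wherever the rank is $r$. Then the rank is $r$ throughout $\mathcal D$, and*

$$\|\nabla\log(\sigma_1\cdots\sigma_r)(x)\|\le\frac{7r}{R}\qquad\text{whenever }\overline U(x,R)\subset\mathcal D.\tag{3.4}$$

*If $\mathcal D=\mathcal X$, all singular values of $F'$ are constant.*

*Proof.* Let $\delta$ be the sum of the squares of the $r\times r$ minors of $F'$. It is smooth, equals $(\sigma_1\cdots\sigma_r)^2$ where the rank is $r$, and vanishes elsewhere. For $\varepsilon>0$ put

$$w=\tfrac12\log(\varepsilon+\delta),\qquad p=\nabla w,\qquad\phi=\|p\|^2 .$$

Zeros of $\delta$ are minima, so $\phi$ vanishes there.

Where $\delta>0$, Lemma 2.1(ii) and (2.3) give $p=\theta\eta$, with $\theta=\delta/(\varepsilon+\delta)<1$. Since $1/\theta$ is a decreasing function of $w$,

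$$\langle\nabla_p\eta,p\rangle=\tfrac12\langle\nabla\phi,\eta\rangle+\phi\,\nabla_p(1/\theta)\le\tfrac12\langle\nabla\phi,\eta\rangle .$$

Also $\sum\alpha_{ln}^2\ge\langle p,\eta\rangle^2/r=\phi\|\eta\|^2/r$. Where $\phi>0$, Lemma 2.2 therefore yields

$$\Delta_H\phi\ge\frac2r\phi\|\eta\|^2-2\|\nabla\phi\|\,\|\eta\|\ge\frac1r\phi\|\eta\|^2-r\frac{\|\nabla\phi\|^2}{\phi}.$$

Since $\|\eta\|^2\ge\phi$, inequality (2.6) holds. By Lemma 2.3, $\|\nabla w(x)\|\le7r/R$ for every $\varepsilon$.

Integrate this bound along a path in $\mathcal D$ starting at a point where $\delta>0$, and let $\varepsilon\to0$. We find that $\delta>0$ everywhere, and (3.4) follows.

Now let $\mathcal D=\mathcal X$. Letting $R\to\infty$ in (3.4) gives $\eta\equiv0$. For $m\ge1$, take $w=\frac1{2m}\log\operatorname{tr}G^m$. Its gradient $p$ is vertical, and by (2.3) it is a convex combination of the vectors $A_{e_l}e_l$. So $\phi=\|p\|^2$ is a convex combination of the numbers $\alpha_{ll}$, and Lemma 2.2 gives $\Delta_H\phi\ge2\phi^2$. Lemma 2.3, with $R\to\infty$, gives $\phi\equiv0$. Thus every $\operatorname{tr}G^m$ is constant, and so is the spectrum of $G$. $\square$

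We come to the main result.

**Theorem 3.4.** *Let $F:\mathcal X\to\mathcal Y$ be $C^\infty$ with constant rank $r$. Then $F$ is Newton-cubic if and only if, after a rigid motion identifying $\mathcal X$ with $\mathbb R^r\times\mathbb R^{i-r}$,*

$$F(u,v)=\Phi\Big(\exp\Big(-\sum_lv_lT_l\Big)u\Big),\tag{3.5}$$

*where the $T_l$ are commuting skew-symmetric matrices, $\Phi:\mathbb R^r\to\mathcal Y$ is a smooth immersion, and*

$$\Phi'(u)^T\Phi'(u)\,\big(I+W(u)\big)\ \text{ is independent of }u,\qquad W(u)=\sum_l(T_lu)(T_lu)^T.\tag{3.6}$$

*Proof.* Let $F$ be Newton-cubic. By Theorems 3.2 and 3.3, the eigenvalues of $G$ are constant. Hence $H$ splits into smooth eigenbundles $H_\lambda$. Steps (a)–(c) prove that $B\equiv0$.

*(a) Vertical derivatives of eigenvectors.* Fix a point, and vectors $e\in H_\lambda$, $k\in H_\mu$, $v\in V$ there. Extend $e$ to a section $E$ of $H_\lambda$ and also to a basic field $X$. Extend $k$ to a basic field $Y$. The vector $e'=\nabla_v(E-X)$ is horizontal, because $E-X$ is horizontal and vanishes at the point.

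Differentiate $\langle GE,Y\rangle=\lambda\langle E,Y\rangle$ along $v$. By (2.2),

$$(\mu-\lambda)\langle e',k\rangle=-\lambda\langle v,B(e,k)\rangle .$$

In particular,

$$B=0\quad\text{on }H_\lambda\times H_\lambda.\tag{3.7}$$

For $\mu>\lambda$, put $c=\lambda/(\mu-\lambda)>0$. Then

$$\langle e',k\rangle=-c\langle v,B(e,k)\rangle,\qquad\langle\nabla_vE,k\rangle=-\langle v,A_ek+cB(e,k)\rangle.\tag{3.8}$$

*(b) A pointwise inequality.* Keep $\mu>\lambda$, and put $a=A_ek$ and $b=B(e,k)$. Now let $E$ and $Y$ be the orthogonal projections of the constant vectors $e$ and $k$ onto $H_\lambda$ and $H_\mu$.

By Lemma 2.1(ii), horizontal derivatives of $E$ lie in $H_\lambda\oplus V$, and those of $Y$ lie in $H_\mu\oplus V$. At the chosen point, the derivatives of $E$ and $Y$ are orthogonal to $H_\lambda$ and $H_\mu$, respectively. So there

$$\nabla_EY=a,\qquad\nabla_YE=b-a,\qquad\nabla_EE=0,\qquad[E,Y]=2a-b .$$

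The functions $\langle\nabla_YE,Y\rangle$ and $\langle\nabla_EE,Y\rangle$ vanish identically. Differentiating them along $E$ and $Y$, respectively, gives

$$\langle\nabla_E\nabla_YE-\nabla_Y\nabla_EE,\,Y\rangle=-\langle b-a,a\rangle .$$

The left side is $\langle\nabla_{[E,Y]}E,k\rangle$, which equals $-\langle2a-b,a+cb\rangle$ by (3.8). Hence

$$c\|b\|^2=3\|a\|^2+2(c-1)\langle a,b\rangle .$$

Consequently, for a constant $C$ depending only on the spectrum of $G$,

$$\|B(e,k)\|\le C\|A_ek\|\qquad(e\in H_\lambda,\ k\in H_\mu,\ \mu>\lambda).\tag{3.9}$$

*(c) Vanishing of $B$.* Suppose $B\not\equiv0$. Let $\lambda$ be the smallest eigenvalue such that $B$ does not vanish identically on $H_\lambda\times H$. Choose $x_0$ and $e\in H_\lambda(x_0)$ with $B(e,\cdot)\ne0$. By minimality, symmetry and (3.7), $B$ vanishes everywhere on $H_\lambda\times H_\mu$ for $\mu\le\lambda$.

By Lemma 2.1 and (3.7), a lifted geodesic that starts tangent to $H_\lambda$ stays tangent to $H_\lambda$ and has zero acceleration. So the whole line $x_0+te$ is tangent to $H_\lambda$, and $\gamma(t)=F(x_0+te)$ is a geodesic in the local image manifolds.

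Along this line choose a parallel orthonormal frame $Y_l\in H_{\mu_l}$ of $\bigoplus_{\mu>\lambda}H_\mu$. Set

$$b_l=B(e,Y_l),\qquad c_l=\lambda/(\mu_l-\lambda).$$

Not all $b_l(0)$ vanish. The vectors $\dot Y_l=A_eY_l$ are vertical, and $\|b_l\|\le C\|\dot Y_l\|$ by (3.9).

Let $x(t,s)$ be the horizontal lifts of $\gamma$ starting from a curve in the fibre through $x_0$, with $x(0,0)=x_0$. They solve $\partial_tx=F'(x)^+\dot\gamma(t)$, and exist on any compact $t$-interval for small $s$. The fields $J=\partial_sx|_{s=0}$ solve the linearized equation. They form a linear space $\mathcal J$ that evaluates bijectively onto $V$ at every point of the line. We check the remaining hypotheses of Lemma 2.4.

For fixed $t$, the vector $\partial_tx$ is the restriction to the fibre of a basic field $X$. So $\dot J=\nabla_JX$ has vertical part $S_eJ$. The symmetry of $S_e$ gives (2.7).

Lift the parallel field $F'Y_l$ to each curve $x(\cdot,s)$. By Lemma 2.1, its inner product with $\partial_tx$ is independent of $t$. By (2.2), the $s$-derivative of this product is $-\langle J,b_l\rangle$, which is therefore constant.

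Finally, $\partial_t^2x=A_XX$, so $\ddot J=\nabla_J(A_XX)$. With $E$ as in (a), equation (3.7) gives

$$0=A_EE=A_XX+B(X,E-X)+A_{E-X}(E-X).$$

Differentiating along $v=J$ and using (3.8), we obtain

$$\ddot J=-B(e,e')=\sum_lc_l\langle J,b_l\rangle b_l .$$

Thus (2.8) holds. By Lemma 2.4, all $b_l$ vanish, a contradiction. Hence $B\equiv0$.

*(d) The normal form.* By Lemma 2.5, $F=\Phi\circ\pi$ with $\pi$ as in (2.10). The map $\Phi=F(\cdot,0)$ is an immersion, since $F'$ has rank $r$. It remains to show that a map of the form (3.5) satisfies (C) if and only if (3.6) holds. This will also prove the converse.

We have $\pi'\pi'^T=I+W(u)$ at $(u,0)$, and $\pi$ is invariant under the isometries

$$(u,v)\mapsto\Big(\exp\Big(\sum_l s_lT_l\Big)u,\ v+s\Big).$$

So $\pi$ is a Riemannian submersion onto $\mathbb R^r$ with the metric $q=(I+W)^{-1}$. For basic $X,Y$, a Riemannian submersion maps $\nabla_XY$ to the corresponding covariant derivative on the base [11]. By Lemma 2.1, (C) holds exactly when $g=\Phi'^T\Phi'$ and $q$ have the same Levi-Civita connection.

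Put $G_0=g(0)$. We claim that if $G_0$ commutes with every $W(u)$, then $G_0q$ is a metric with the same connection as $q$. Indeed, let $h,k$ lie in different eigenspaces of $G_0$. Then

$$0=\langle W(h+k)h,k\rangle=-\sum_l\langle T_lh,k\rangle^2,$$

so each $T_l$ preserves these eigenspaces. The matrix $W(u)$ is block diagonal, and each block depends only on the corresponding component of $u$. Thus $q$ is a product metric, and $G_0q$ rescales its factors by constants. This proves the claim.

If (3.6) holds, then $g=G_0q$. The symmetry of $g$ forces $G_0$ to commute with $W(u)$, and the claim gives (C).

Conversely, suppose $g$ and $q$ have the same connection. Since $q(u)u=u$, the coordinates $u$ are normal coordinates for $q$ at $0$. The expansion $q=I-W(u)+O(\|u\|^4)$ shows that the curvature tensor at $0$ satisfies

$$\operatorname{Riem}(\cdot,u)u=3W(u).\tag{3.10}$$

This operator is also self-adjoint for $g(0)$, so it commutes with $G_0$. By the claim, $g$ and $G_0q$ are both parallel. They agree at $0$, hence everywhere. This is (3.6). $\square$

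## 4. SPECIAL CASES AND APPLICATIONS

**Corollary 4.1.** *Let $F:\mathcal X\to\mathcal Y$ be $C^\infty$, of constant rank $r$, and Newton-cubic.*

(a) *If $r=j$, or if $F$ is Newton-exact, then $F$ is affine.*

(b) *If $r=i$, then $F'^TF'$ is constant.*

(c) *If $r=1$, then $F(x)=\Phi(\langle e,x\rangle)$ for a unit vector $e$ and a curve $\Phi$ of constant speed.*

*In particular, the components of the solution sets are parallel affine subspaces unless $2\le r<\min\{i,j\}$.*

*Proof.* In both cases of (a), $F''$ vanishes on $H\times H$ by Theorem 3.2. The local image manifolds are then flat, so $W\equiv0$ by (3.10). Hence all $T_l$ vanish, $H=\mathbb R^r\times\{0\}$, and $\Phi''=0$.

In (b) there are no matrices $T_l$. In (c) they are skew-symmetric of size one, hence zero. Both assertions now follow from (3.6). $\square$

**Corollary 4.2.** *Let $F:\mathcal X\to\mathcal Y$ be a polynomial map that is not affine. For $z$ outside a proper algebraic subset of $\mathcal X$, the rank of $F'$ is constant near $z$, and the order at $z$ is exactly two: $\hat\rho_z$ is $O(\rho_z^2)$ but not $o(\rho_z^2)$.*

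*Proof.* Condition (C) at $x$ says that $F'^TF''(F'^T\xi,F'^T\xi)=0$ for all $\xi\in\mathcal Y$. This is a polynomial system in $x$. If it held identically, Theorem 3.3 would make $F'$ bounded, hence constant. So, outside a proper algebraic set, the rank is maximal and (C) fails. At such points, the proof of Theorem 3.2(a) excludes $\hat\rho_z=o(\rho_z^2)$. $\square$

The next result is semilocal and uses the quantity $\beta$ of [1]. It does not assume that $F$ has a zero.

**Theorem 4.3.** *Let $F$ be $C^\infty$, of constant rank, and Newton-cubic on $\mathcal D$. Put $\beta=\|F'(x_0)^+\|\,\|F(x_0)\|$. Assume that $\overline U(x_0,2\beta)\subset\mathcal D$, that*

$$\|F'(x_0)^+\|\,\|F'(x)-F'(x')\|\le L\|x-x'\|$$

*on this ball, and that $L\beta\le1/6$. Then the iterates (1.2), with $y=0$, stay in the ball and converge to a point $x^*$ with $F'(x^*)^+F(x^*)=0$. The steps $d_n=\|x_{n+1}-x_n\|$ satisfy $d_{n+1}\le d_n/2$ and*

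$$d_{n+1}\le3L\beta^*d_n+3L^2d_n^3,\qquad\beta^*=\|F'(x_0)^+\|\,\|F(x^*)\|.\tag{4.1}$$

*Proof.* Scale $F$ so that $\|F'(x_0)^+\|=1$. On the ball, $\|F''\|\le L$ and the positive singular values are at least $2/3$. Since $P(x)$ and $P(x')$ have equal rank,

$$\|P(x)-P(x')\|=\|(I-P(x'))(F'(x)-F'(x'))F'(x)^+\|\le\tfrac32L\|x-x'\|.$$

By transposition, the same bound holds for $\Pi$.

Assume $d_l\le2^{-l}\beta$ for $l\le n$, as holds for $n=0$. Put $h=x_{n+1}-x_n$, $P_n=P(x_n)$ and $s=\frac32Ld_n\le\frac14$. At $x_n+th$, with $0\le t\le1$, we have $\|h^V\|\le tsd_n$ and

$$F''(h,h)=F''(h^H,h^H)+F''(h^V,h+h^H).$$

By (C), $P(x_n+th)$ annihilates the first term. Hence $\|P_nF''(h,h)\|\le3tsLd_n^2$. Taylor's formula reads

$$F(x_{n+1})=(I-P_n)F(x_n)+\int_0^1(1-t)F''(x_n+th)(h,h)\,dt .$$

It gives $\|P_nF(x_{n+1})\|\le\frac34L^2d_n^3$, and therefore

$$\|P_{n+1}F(x_{n+1})\|\le\tfrac34L^2d_n^3+s\|F(x_{n+1})\|.\tag{4.2}$$

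Applied at each step, it also gives

$$\|F(x_{n+1})\|\le\beta+\frac L2\sum_{l\le n}d_l^2\le\frac{10}9\beta .$$

Since $d_{n+1}\le\frac32\|P_{n+1}F(x_{n+1})\|$, we get $d_{n+1}\le(\frac1{32}+\frac5{12})d_n\le\frac12d_n$. This closes the induction and proves convergence. The continuity of $F'^+F$ gives $F'(x^*)^+F(x^*)=0$.

Finally, $\|x^*-x_{n+1}\|\le d_n$, so Taylor's formula at $x_{n+1}$ yields

$$\|F(x_{n+1})\|\le\|P_{n+1}F(x_{n+1})\|+\beta^*+\tfrac12Ld_n^2 .$$

Inserting this into (4.2) and using $s\le\frac14$ gives $\|P_{n+1}F(x_{n+1})\|\le2L\beta^*d_n+2L^2d_n^3$. Estimate (4.1) follows. $\square$

**Example 4.4.** The system of [1, Example 4.2] is $F=(t,t^2/2)^T$, with $t=x_1-x_2$. For $y=0$, a Newton step sends $t$ to

$$\frac{t^3}{2(1+t^2)} .$$

The starting value $t=0.04$ used there gives $3.2\cdot10^{-5}$ and then $1.6\cdot10^{-14}$. Condition (C) holds only at $t=0$, so the order is two for every other consistent right-hand side. Parametrizing the parabola by arc length gives a Newton-cubic map.

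**Example 4.5.** Let $F=\arctan(x_2/x_1)$ on the half-plane $x_1>0$. A Newton step sends a small residual $\epsilon$ to $\epsilon-\arctan\epsilon$. So $F$ is Newton-cubic but not Newton-exact. Its singular value $1/\|x\|$ is not constant, which shows that the last assertion of Theorem 3.3 can fail on a proper subdomain. Likewise, for $i\ge2$, the map $F(x)=\|x\|$ is Newton-exact on $\mathcal X\setminus\{0\}$ without being affine.

**Example 4.6.** Put $s=x_1^2+x_2^2$, and define the real analytic map $F:\mathbb R^3\to\mathbb R^3$ by

$$F(x)=\left(\frac{x_1\cos x_3+x_2\sin x_3}{\sqrt{1+s}},\ \ \frac{x_2\cos x_3-x_1\sin x_3}{\sqrt{1+s}},\ \ \frac12\int_0^s\sqrt{\frac{3+3t+t^2}{(1+t)^3}}\,dt\right)^T.$$

This is (3.5) with $r=2$, $T_1$ the rotation by a right angle, and $\Phi=F(\cdot,0)$. In polar coordinates $(\varrho,\vartheta)$, the immersion $\Phi$ induces the metric

$$d\varrho^2+\frac{\varrho^2}{1+\varrho^2}\,d\vartheta^2,$$

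which is $(I+W)^{-1}$. So (3.6) holds and $F$ is Newton-cubic. Its nonempty solution sets are the $x_3$-axis and the helices around it.

Take the product of $F$ with the identity of $\mathbb R^{r-2}$, and add unused variables and zero components. This gives Newton-cubic maps with curved solution sets whenever $2\le r<\min\{i,j\}$.

## CONCLUSION

For a $C^\infty$ system of constant rank, the local order that Newton's method attains simultaneously at all solutions of all consistent equations is two, three, or infinite. On the whole space, infinite order means that the map is affine, and order at least three is equivalent to the normal form (3.5)–(3.6). Within that class, only singular systems can have curved solution sets. On proper subdomains we have characterized the class by condition (C), but have not given a normal form.
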